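# How many parameters can the intensity have? Covariance of empirical functionals for finite-range spatial point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large an intensity model can be if covariances of empirical functionals are to be estimated from one point pattern in a window of volume $n$ in $\mathbb R^d$. The process is second-order intensity reweighted stationary, with a known finite range of dependence and bounded product densities up to order four. Its intensity and pair correlation function $g$ are bounded away from zero. Suppose that the intensity lies in a known linear space of dimension $p$. For sufficiently smooth $g$, an explicit estimator is root-$n$ consistent for every such space when $p=O(n)$, even with more parameters than points. In the worst case over spaces, $p=O(n)$ is also necessary for this rate. For Lipschitz $g$, the worst-case threshold for consistency is $p\asymp n(\log n)^{d/2}$. For Lipschitz $g$ we also prove consistency in log-linear models with any fixed number of local coefficients per block and $o(n)$ global ones.

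*Keywords:* Spatial statistics; Point processes; Covariance estimation; Incidental parameters; Minimax rates

## 1. Introduction

A standard error computed from a single point pattern requires a decision about which features of the pattern are random. A dense patch of trees may be due to good soil, which belongs to the intensity, or to seed dispersal, which belongs to the covariance. Bartlett (1964) observed that these explanations cannot be separated without further assumptions. The usual remedy is a small model for the intensity, fitted first and then treated as known.

Guan and Loh (2007) follow this route with a thinned block bootstrap. Coeurjolly and Guan (2014), extending Heinrich and Prokešová (2010), give a consistent kernel estimator of the covariance between

$$\sum_{u\in \mathbf X} f(u)\quad\text{and}\quad \sum_{u\in \mathbf X} h(u) \tag{1}$$

when the intensity has a fixed number of parameters. Later work on intensity estimation allows a growing number of covariates (Choiruddin et al., 2023) or a nonparametric component (Lin et al., 2024). In all these settings the intensity can be estimated consistently. This excludes a model with one effect per quadrat, or a spline with fixed knot spacing, because the number $p$ of parameters is then proportional to the volume $n$ of the window.

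We show that the covariance can remain estimable when the intensity is not. Consider reweighted stationary processes with finite range, under the boundedness conditions of Section 2, whose intensity lies in a known linear space of dimension $p$. Suppose that the pair correlation function has $2d$ bounded derivatives. In the worst case over such spaces, the minimax error then lies, up to constant factors, between

$$n^{-1/2}\exp\{\gamma (p/n)^{2/d}\}\quad\text{and}\quad n^{-1/2}\exp\{C (p/n)^{2/d}\},$$

for $p$ up to a small multiple of $n(\log n)^{d/2}$. For Lipschitz pair correlation functions, consistent estimation is possible up to a small multiple of $n(\log n)^{d/2}$ and impossible, in the worst case, beyond a large multiple. In the plane the critical number of parameters is thus of order $n\log n$.

The estimator places a lattice of dummy points through each data point and removes the intensity by weighted least squares on that lattice. The weights are exponential, with a slope proportional to the lag being estimated. This makes the equations for the pair correlation function diagonally dominant, whatever the intensity. For the lower bound, we construct intensities from Gaussian bumps that imitate clustering up to an exponentially small error.

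Removing a mean by linear contrasts goes back to Rao (1970) and Patterson and Thompson (1971). The closest results known to us concern regression with many covariates (Cattaneo et al., 2018; Kline et al., 2020). They allow arbitrary heteroscedasticity but need leverage conditions, and in particular fewer parameters than observations. See also Park and Jung (2026) on covariance functionals with unknown means on dependency graphs. Here translation invariance and finite range replace all conditions on the covariates. Our weights are borrowed from Carleman estimates. The lower bound uses the addition formula for theta functions and a variant of the measure of Shearer (1985).

Section 2 gives the notation and assumptions. Section 3 treats linear models, Section 4 treats log-linear models, and Section 5 discusses the limits of the results. The proofs are in the Appendix.

## 2. Background and notation

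Let $\mathbf X$ be a simple point process on a bounded Borel set $W\subset\mathbb R^d$, and put $n=|W|$. Its product densities $\rho_l$ are defined by

$$\mathrm E\sum^{\ne}_{u_1,\dots,u_l\in\mathbf X}k(u_1,\dots,u_l)=\int_{W^l}k\,\rho_l$$

for non-negative Borel $k$, where the sum is over distinct points. The intensity is $\rho=\rho_1$. The process is second-order intensity reweighted stationary (SOIRWS) if $\rho_2(u,v)=\rho(u)\rho(v)g(v-u)$ for some function $g$ (Baddeley et al., 2000).

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ for $L^2$ norms. Cubes are parallel to the axes, and $D=[-1,1]^d$. The unit of length is a known upper bound on the range of dependence. The following conditions are assumed throughout, with a known constant $B$.

**(C1)** $W$ meets at most $Bn$ cells of the unit grid and contains disjoint open cubes $W_1,\dots,W_m$ of side 5, with $m\ge n/B$.

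**(C2)** $\mathbf X$ is SOIRWS with $g=1$ outside $D$. Its restrictions to sets at $|\cdot|_\infty$-distance greater than 1 are independent.

**(C3)** $\rho\ge 1/B$, $g\ge1/B$, and $\rho_l\le B$ for $l\le4$.

Condition (C1) permits irregular windows and implies $B\ge5^d$. Condition (C3) permits clustering and soft inhibition, but not a hard core. Some statements also use the following condition, for an integer $s\ge1$.

**(S$_s$)** The weak partial derivatives of $g-1$ on $\mathbb R^d$ of orders $0,\dots,s$ are bounded by $B$.

Thus (S$_1$) is a Lipschitz condition.

Let $f$ and $h$ be known Borel functions bounded in absolute value by 1. Put $\psi=1-1/g$, which is bounded and vanishes outside $D$. Since

$$\rho_2(u,v)\{1-\psi(v-u)\}=\rho(u)\rho(v), \tag{2}$$

the covariance of the statistics (1), divided by $n$, equals

$$c_n=\frac1n\int_W fh\rho+\frac1n\iint_{W^2} f(u)h(v)\psi(v-u)\rho_2(u,v)\,du\,dv. \tag{3}$$

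In particular $|c_n|\le 2^{d+2}B^2$.

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $d$, $B$ and, where present, $s$ and the integer $r$ of Section 4.

## 3. Linear intensity models

Let $V$ be a known linear space of square integrable Borel functions on $W$, of dimension at most $p$, where $p\ge 1$. It may be spanned by covariates, indicators of subplots, splines or any mixture of these. Put

$$\kappa=(p/n)^{2/d}.$$

### 3.1. The estimator

By (3), it suffices to estimate $\psi$. By (2), any kernel $A(u,v)$ that is orthogonal to $V$ in its first argument gives an unbiased estimating equation for $\psi$ when $\rho\in V$. The difficulty is to choose kernels that determine $\psi$ for every $\rho$.

Let $o_i$ be the centre of $W_i$, and let $W^\circ$ be the union of the open unit cubes centred at the $o_i$. Choose $t_0$ with $\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-t_0|k|^2}\le 1/(4B^4)$, depending only on $d$ and $B$, and set

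$$\delta=\min\{1,(m/2p)^{1/d}\},\qquad t=t_0/\delta^2 .$$

For a lag $x\in D$, define the weight $w_x(u)=\exp\{-2t\,x\cdot(u-o_i)\}$ for $u\in W_i$, and $w_x(u)=1$ elsewhere.

For $u\in W$, let $\Gamma_u=(u+\delta\mathbb Z^d)\cap W$. On each such lattice, let $Q_x(\cdot,\cdot)$ be the matrix of the orthogonal projection onto the orthogonal complement of $\{(w_x\zeta)|_{\Gamma_u}:\zeta\in V\}$. For $\phi\in L^2(D)$, extended by zero, define

$$A_\phi(u,v)=\sum_{\substack{u'\in\Gamma_u\cap W^\circ\\ x:=v-u'\in D}}\phi(x)\,e^{2t|x|^2}\,\frac{w_x(u)}{w_x(u')}\,Q_x(u,u'). \tag{4}$$

Let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(D)$, ordered by frequency. For $k,l\le K$, put

$$\hat U_k=\frac1n\sum^{\ne}_{u,v\in\mathbf X}A_{e_k}(u,v),\qquad \hat T_{kl}=\frac1n\sum^{\ne}_{u,v\in\mathbf X}A_{e_k}(u,v)e_l(v-u),$$

$$\hat\ell_l=\frac1n\sum^{\ne}_{u,v\in\mathbf X}f(u)h(v)e_l(v-u).$$

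The estimator is

$$\hat c_n=\frac1n\sum_{u\in\mathbf X}f(u)h(u)+\hat\ell^{\top}\hat T^{-1}\hat U. \tag{5}$$

It is truncated to $[-2^{d+2}B^2,2^{d+2}B^2]$, and set to zero if $\hat T$ is singular.

### 3.2. Asymptotic properties

Let $\psi_K$ be the projection of $\psi$ onto the span of $e_1,\dots,e_K$. The two approximation errors are

$$b_K=\|\psi-\psi_K\|,\qquad \eta=n^{-1/2}\inf_{\zeta\in V}\|\rho-\zeta\| .$$

A correctly specified model has $\eta=0$.

**Theorem 1.** *Assume* (C1)–(C3). *For every $V$ and every $1\le K\le\sqrt n$,*

$$\mathrm E|\hat c_n-c_n|\le Ce^{C\kappa}\big(n^{-1/2}+K^2/n+b_K+\eta\big).$$

*If also $\rho\in V$ and* (S$_s$) *holds, then $K=\lfloor n^{d/(2d+s)}\rfloor$ gives*

$$\mathrm E|\hat c_n-c_n|\le Ce^{C\kappa}\big(n^{-1/2}+n^{-s/(2d+s)}\big).$$

When $\rho\in V$, $p=O(n)$ and $g$ does not change with $n$, consistency needs no smoothness. It is enough that $K\to\infty$ and $K=o(\sqrt n)$.

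Suppose that $f=h$, that $\liminf c_n>0$ and that the bound of Theorem 1 tends to zero. The central limit theorem for finitely dependent fields (Chen and Shao, 2004) then gives

$$(n\hat c_n)^{-1/2}\Big\{\sum_{u\in\mathbf X}f(u)-\int_Wf\rho\Big\}\to N(0,1)$$

in distribution. This yields confidence intervals for $\int_W f\rho$.

### 3.3. Optimality

Let $\mathcal P_s(V)$ be the set of laws satisfying (C2), (C3) and (S$_s$), with $\rho\in V$. The worst-case minimax risk is

$$R_{n,s}(p)=\sup_{\dim V\le p}\ \sup_{f,h}\ \inf_{\tilde c}\ \sup_{\mathcal P_s(V)}\mathrm E|\tilde c-c_n|,$$

where the infimum is over all estimators.

**Theorem 2.** *For all sufficiently large $n$, every window satisfying* (C1) *and every $p\ge1$,*

$$R_{n,s}(p)\ge\gamma\min\big\{(\log n)^{-(s-1)/2},\ n^{-1/2}e^{\gamma\kappa}\big\}.$$

*The bound already holds for $f=h=1$.*

Theorems 1 and 2 together give the main result.

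**Corollary 3.** *Assume* (C1)–(C3) *and let $n\to\infty$.*

*(a) Let $s\ge2d$. Then $R_{n,s}(p)=O(n^{-1/2})$ if and only if $p=O(n)$. For $p\le\gamma n(\log n)^{d/2}$ and large $n$,*

$$\gamma\, n^{-1/2}e^{\gamma\kappa}\le R_{n,s}(p)\le C\,n^{-1/2}e^{C\kappa}.$$

*(b) Let $s=1$. Then $R_{n,1}(p)\to0$ if $p\le\gamma n(\log n)^{d/2}$, whereas $\liminf R_{n,1}(p)>0$ if $p\ge Cn(\log n)^{d/2}$.*

## 4. Log-linear intensity models

Log-linear models may also have more parameters than points, provided that most of the parameters act locally. Fix an integer $r$. For each $i\le m$, let $U_i$ be a known linear space of bounded Borel functions on $W_i$, of dimension at most $r$. Let $Z$ be a known linear space of bounded Borel functions on $W$.

**(L)** There is $\zeta\in Z$ with $\sup|\zeta|\le B$ such that $(\log\rho-\zeta)|_{W_i}\in U_i$ for every $i$.

The spaces $U_i$ can represent log-splines with any fixed knot spacing, or covariates whose coefficients change from plot to plot. The space $Z$ contains the global covariates. None of these functions needs to be continuous.

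**Theorem 4.** *If $r$ is fixed, $\dim Z=o(n)$ and* (C1) *holds, there are estimators $\tilde c_n$ such that $\mathrm E|\tilde c_n-c_n|\to0$ uniformly over the laws satisfying* (C2), (C3), (S$_1$) *and* (L).

The proof uses compactness and gives no rate.

## 5. Discussion

Two versions of Bartlett's example explain the structural assumptions. Take a cubic window, $f=h=1$, and a Cox process whose random intensity has mean one and a stationary covariance with positive integral. It has $\rho=1$ and $\lim c_n>1$. It is also a mixture of Poisson processes for which $c_n$ is close to 1.

First, let the random intensity be one plus small compactly supported bumps, with random signs and locations and density $\varepsilon$. A smooth nonlinear model with $O(\varepsilon n)$ parameters describes it with high probability. Smoothness of the parametrisation therefore cannot replace linearity.

Second, let it be $1+\tau\sum_{i\in\mathbb Z^d}\xi_i\varphi(\varepsilon u-i)$, with independent signs $\xi_i$ and small $\tau$. Here $\varphi$ is a Schwartz function with $\int\varphi\neq0$ and Fourier transform supported in $(-\pi,\pi)^d$. Then $g-1$ decays faster than any power, and a linear space of dimension $O(\varepsilon^dn)$ contains the random intensity up to a negligible error. Polynomial decay therefore cannot replace finite range.

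The constants in our bounds are large, and we make no claim about performance in small samples. The smoothness order $2d$ has not been optimised. Theorem 2 concerns the worst space $V$, and particular spaces may allow more parameters. We do not know whether Theorem 4 holds when the number of global covariates is proportional to $n$.

## Appendix A. Proof of Theorem 1

In this appendix, $\Lambda$ denotes any quantity bounded by $Ce^{C\kappa}$. By (C1), this applies to $\delta^{-1}$, $e^t$ and $w_x^{\pm1}$.

**Lemma A.1.** *For $a\in L^2(W)$ and $A\in L^2(W^2)$, we have $\operatorname{Var}\sum_{u\in\mathbf X} a(u)\le C\|a\|^2$ and*

$$\operatorname{Var}\sum^{\ne}_{u,v\in\mathbf X}A(u,v)\le C\big(\|A\|^2+\|A\rho\|^2+\|A^\top\rho\|^2\big),$$

*where $A\rho=\int A(\cdot,v)\rho(v)dv$ and $A^\top\rho=\int A(u,\cdot)\rho(u)du$. If $A(u,v)=0$ whenever $v-u\notin D$, the right side is at most $C\|A\|^2$.*

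*Proof.* The first and last statements follow from (C2), (C3) and the Cauchy–Schwarz inequality. It remains to bound by $C\|A\|^2$ the variance of

$$Y(A)=\sum^{\ne}_{u,v}A(u,v)-\sum_uA\rho(u)-\sum_vA^\top\rho(v)+\iint A(u,v)\rho(u)\rho(v)\,du\,dv .$$

Let $A_{ij}$ be the restriction of $A$ to the product of the unit cells $i$ and $j$, and put $Y_{ij}=Y(A_{ij})$. By (C3), $\mathrm EY_{ij}^2\le C\|A_{ij}\|^2$.

Given four indices $i,j,k,l$, join two of them when their cells are at distance at most 1. If one index is isolated, then $\operatorname{Cov}(Y_{ij},Y_{kl})=0$, because the process in that cell enters through a centred linear functional and is independent of the rest. The covariance also vanishes if the components are $\{i,j\}$ and $\{k,l\}$. In every other case, $(k,l)$ is within a bounded distance of $(i,j)$ or $(j,i)$. Hence $\operatorname{Var}Y(A)\le C\sum_{i,j}\|A_{ij}\|^2=C\|A\|^2$. ∎

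For $\phi,\phi'\in L^2(D)$, put

$$T(\phi,\phi')=\frac1n\iint A_\phi(u,v)\phi'(v-u)\rho_2(u,v)\,du\,dv .$$

**Lemma A.2.**

*(i) For $a,b\in L^2(W)$, the integral $\iint a(u)A_\phi(u,v)b(v)\,du\,dv$ is at most $\Lambda\|\phi\|\|a\|\|b\|$ in absolute value. It vanishes if $a\in V$.*

*(ii) $\|A_\phi\|^2\le\Lambda n\|\phi\|^2$ and $\sup|A_\phi|\le\Lambda\sup|\phi|$. Consequently $|T(\phi,\phi')|\le\Lambda\|\phi\|\|\phi'\|$.*

*(iii) $T(\phi,\phi)\ge\|\phi\|^2/(4B^4)$.*

*Proof.* We use the identity $\int_Wa=\int_{[0,\delta)^d}\sum_{u\in\Gamma_y}a(u)\,dy$, where $\Gamma_y=(y+\delta\mathbb Z^d)\cap W$. It shows that $Q_x$, acting lattice by lattice, is an orthogonal projection on $L^2(W)$.

(i) The integral equals

$$\int_D\phi(x)e^{2t|x|^2}\int_{W^\circ}\{Q_x(w_xa)\}(u')\,\frac{b(u'+x)}{w_x(u')}\,du'\,dx .$$

The bound follows from the Cauchy–Schwarz inequality. If $a\in V$, then $Q_x(w_xa)=0$.

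(ii) The sum (4) has at most $(2/\delta+1)^d$ terms, and $\sum_{u\in\Gamma_{u'}}Q_x(u,u')^2\le1$. This gives the uniform bound. It also gives

$$\|A_\phi\|^2\le\Lambda\int_{W^\circ}\int_D\phi(x)^2\sum_{u\in\Gamma_{u'}}Q_x(u,u')^2\,dx\,du'\le\Lambda n\|\phi\|^2 .$$

(iii) Write $u=u'-j$ and $v=u'+x$, with $j\in\delta\mathbb Z^d$. Only terms with both $x$ and $x+j$ in $D$ contribute. For these, $|j|_\infty\le2$, so $u$ and $u'$ lie in the same cube $W_i$ and $w_x(u)/w_x(u')=e^{2t\,x\cdot j}$. Now

$$2|x|^2+2x\cdot j=|x|^2+|x+j|^2-|j|^2 .$$

With $\tilde\phi(x)=e^{t|x|^2}\phi(x)$, it follows that

$$T(\phi,\phi)=\sum_je^{-t|j|^2}\int\tilde\phi(x)\tilde\phi(x+j)q_j(x)\,dx,$$

where

$$q_j(x)=\frac1n\int_{W^\circ}Q_x(u'-j,u')\,\rho_2(u'-j,u'+x)\,du' .$$

Since $|W^\circ|=m$, we have $|q_j|\le Bm/n$. On each lattice, $I-Q_x$ is a projection of rank at most $p$, so

$$\int_W\{1-Q_x(u,u)\}\,du\le p\delta^d\le m/2 .$$

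Together with $0\le Q_x(u,u)\le1$ and $\rho_2\ge B^{-3}$, this gives $q_0\ge m/(2nB^3)$. By the choice of $t_0$, the terms with $j\ne0$ total at most $m\|\tilde\phi\|^2/(4nB^3)$ in absolute value. Finally, $m/n\ge1/B$ and $\|\tilde\phi\|\ge\|\phi\|$. ∎

*Proof of Theorem 1.* Let $T=\mathrm E\hat T$ and $\ell=\mathrm E\hat\ell$, and let $\beta\in\mathbb R^K$ be the coefficient vector of $\psi_K$. Then $|\ell|+|\beta|\le C$, and the second term of (3) is $\ell\cdot\beta+O(b_K)$. By Lemma A.2(iii), $\|T^{-1}\|_{\rm op}\le4B^4$.

The $e_k$ are uniformly bounded. By the two lemmas, each entry of $\hat T$ and $\hat\ell$ therefore has variance at most $\Lambda/n$. Hence the event

$$\mathcal E=\{\|\hat T-T\|_{\rm op}\le 1/(8B^4)\}$$

has probability at least $1-\Lambda K^2/n$. Because $\hat c_n$ is truncated, its complement contributes at most $\Lambda K^2/n$ to the risk.

Put $y=(T^\top)^{-1}\ell$ and, on $\mathcal E$, $\hat y=(\hat T^\top)^{-1}\hat\ell$. Then $|y|\le C$, and $|\hat y-y|\le C(|\hat\ell-\ell|+\|\hat T-T\|_{\rm op})$ on $\mathcal E$. Thus

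$$\mathrm E\,|\hat y-y|^21_{\mathcal E}\le\Lambda K^2/n. \tag{6}$$

The vector $\xi=\hat U-\hat T\beta$ has entries

$$\xi_k=\frac1n\sum^{\ne}A_{e_k}(u,v)\{1-\psi(v-u)\}+\frac1n\sum^{\ne}A_{e_k}(u,v)(\psi-\psi_K)(v-u).$$

Let $\xi'_k$ be the first term minus its mean, and put $\xi''=\xi-\xi'$. Since $A_\phi$ is linear in $\phi$, the lemmas give $\mathrm E(z\cdot\xi')^2\le\Lambda|z|^2/n$ for every fixed $z\in\mathbb R^K$.

By (2) and Lemma A.2(i), the vector of means of the first terms has norm at most $\Lambda\eta$. By Lemma A.2(ii), the vector of means of the second terms has norm at most $\Lambda b_K$, and each second term has variance at most $\Lambda b_K^2/n$. Therefore

$$\mathrm E|\xi'|^2\le\Lambda K/n,\qquad \mathrm E|\xi''|^2\le\Lambda(\eta+b_K)^2. \tag{7}$$

On $\mathcal E$,

$$\hat\ell^\top\hat T^{-1}\hat U-\ell\cdot\beta=(\hat\ell-\ell)\cdot\beta+y\cdot\xi'+y\cdot\xi''+(\hat y-y)\cdot\xi .$$

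The first two terms are centred, with standard deviation at most $\Lambda n^{-1/2}$. The same holds for the error of the single sum in (5). By (6), (7) and $K\le\sqrt n$, the last two terms contribute at most $\Lambda(K^{3/2}/n+\eta+b_K)$. Truncation does not increase the error, so the first bound follows.

Under (S$_s$), the periodic extension of $\psi|_D$ has bounded weak derivatives up to order $s$. Hence $b_K\le CK^{-s/d}$, which gives the second bound. ∎

## Appendix B. Proof of Theorem 2

### B.1. Processes whose mixtures depend on two moments

The following construction adapts Shearer's measure. See Hofer-Temmel (2017) for its continuum version and Kuna et al. (2007) for related realisability results.

Fix a small $r_0\in(0,1)$. In a finite set $\mathbf x\subset W$, join points at $|\cdot|_\infty$-distance at most $r_0$, and call the components clusters. Let $a:W\to[1/2,2]$ and $b:W^2\to[1/2,2]$ be Borel, with $b$ symmetric. Give weight $a(u)$ to a cluster $\{u\}$, weight $b(u,v)$ to a cluster $\{u,v\}$, and weight zero to larger clusters. Let $\varrho(\mathbf x)$ be the product of the weights, with $\varrho(\emptyset)=1$.

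**Lemma B.1.** *If $r_0=r_0(d)$ is small enough, the following statements hold.*

*(i) There is a unique law $P_{a,b}$ with product densities $\varrho$. Under this law, restrictions to sets at distance greater than $r_0$ are independent.*

*(ii) Suppose that $(a,b)$ is random and that, for every $\mathbf x$, the weights of its clusters are independent. Then $\mathrm EP_{a,b}=P_{\mathrm Ea,\mathrm Eb}$.*

*(iii) If $b$ and $b'$ take values in $[3/4,3/2]$, then $d_{\rm TV}(P_{a,b},P_{a,b'})\le C\sqrt n\,\sup|b-b'|$.*

*Proof.* Partition $W$ into cells by a grid of side $r_0$. For a union $E$ of cells, put

$$F(\mathbf x,E)=\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{E^k}\varrho(\mathbf x\cup\mathbf y)\,d\mathbf y .$$

The sum is finite, since $\varrho$ vanishes when a cell contains three points. If $\varrho(\mathbf x)=0$, then $F(\mathbf x,E)=0$. We claim that if $\varrho(\mathbf x)>0$, then $F(\mathbf x,E)>0$, and removing one cell from $E$ changes it by a factor in $[1/2,2]$.

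We use induction on the number of cells, starting from $F(\mathbf x,\emptyset)=\varrho(\mathbf x)$. Let $S$ be a cell of $E$ and put $E'=E\setminus S$. Then

$$F(\mathbf x,E)=F(\mathbf x,E')+\sum_{k=1}^2\frac{(-1)^k}{k!}\int_{S^k}F(\mathbf x\cup\mathbf y,E')\,d\mathbf y. \tag{8}$$

Suppose that $\varrho(\mathbf x\cup\mathbf y)>0$. The cluster $\mathbf k$ containing $\mathbf y$ has at most two points, so it lies within distance $r_0$ of $S$. Obtain $E''$ from $E'$ by removing the block of $5^d$ cells centred at $S$. Almost every point of $E''$ is farther than $r_0$ from $\mathbf k$. Hence

$$F(\mathbf x\cup\mathbf y,E'')=\frac{\varrho(\mathbf k)}{\varrho(\mathbf k\cap\mathbf x)}F(\mathbf x,E'')\le4F(\mathbf x,E'').$$

The induction hypothesis, applied to $\mathbf x\cup\mathbf y$ and to $\mathbf x$, now gives

$$0<F(\mathbf x\cup\mathbf y,E')\le4^{5^d+1}F(\mathbf x,E').$$

By (8), the claim follows as soon as $4^{5^d+1}(r_0^d+r_0^{2d})\le1/2$.

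Thus $F(\cdot,W)\ge0$. Inclusion–exclusion gives $\sum_k k!^{-1}\int_{W^k}F(\mathbf x\cup\mathbf y,W)\,d\mathbf y=\varrho(\mathbf x)$. So $F(\cdot,W)$ is the family of Janossy densities of a probability law with product densities $\varrho$. The number of points is bounded, so the product densities determine the law. They factorise over sets at distance greater than $r_0$, which proves (i). Taking expectations of the product densities proves (ii).

For (iii), put $\varepsilon=\sup|b-b'|$. We may assume $0<\varepsilon\le1/8$. Attach independent signs to the cells, and let $\omega(u,v)$ be the sign of the cell containing the lexicographically smaller of $u$ and $v$. Put $b_\omega=b+\omega(b'-b)/(4\varepsilon)$. Distinct clusters use distinct signs. By (ii), the mixture of the laws $P_{a,b_\omega}$ is $P_{a,b}$ when the signs have mean zero, and $P_{a,b'}$ when they have mean $4\varepsilon$. There are at most $Cn$ signs, so Pinsker's inequality bounds the distance between their two joint laws by $C\sqrt n\,\varepsilon$. ∎

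### B.2. Random coefficients

Let $L\ge2$ be an integer, let $J$ be a multiple of 8, and put $N=JL$. For a finitely supported function $F$ on $\mathbb Z^d$, define the random field

$$S[F](k)=\sum_{i\in\mathbb Z^d}\xi_iF(k-Y_i).$$

Here the $\xi_i$ are symmetric signs, $Y_i$ is uniform on $Ni+\{0,\dots,N-1\}^d$, and all these variables are independent. The field is centred, and its covariance at lag $j$ is $N^{-d}\sum_kF(k)F(k+j)$.

Consider the two staircases on $\mathbb Z$

$$k\mapsto\Big(1-\frac1L\Big\lfloor\frac{|k|}{2J}\Big\rfloor\Big)_+,\qquad k\mapsto\Big(1-\frac1L\Big\lfloor\frac{|k|+J}{2J}\Big\rfloor\Big)_+ .$$

The jumps of one are at distance at least $J$ from the jumps of the other. Their cross-correlation thus has zero second differences at lags $|j|<J$. It is even, so it is constant on $|j|\le J$.

Let $F_1$ and $F_2$ be their $d$-fold tensor powers. Then $0\le F_1-F_2\le d/L$. There is also a number $\lambda>0$, bounded in terms of $d$ only, such that

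$$\lambda^2N^{-d}\sum_kF_1(k)F_2(k+j)=1\qquad\text{for }|j|_\infty\le J. \tag{9}$$

Take independent fields $s_\epsilon$, $\epsilon\in\{0,1\}^d$. Let $s_0$ be distributed as $\lambda S[(F_1-F_2)/2]$ and the others as $\lambda S[(F_1+F_2)/2]$. Denote the two covariance functions by $C_0$ and $C_1$. Both are non-negative, and (9) gives $C_1(j)=1+C_0(j)$ for $|j|_\infty\le J$. Put

$$\theta_k=1+\sum_\epsilon(-1)^{\epsilon\cdot k}s_\epsilon(k).$$

Its second moments are

$$\alpha(j):=\mathrm E\,\theta_k\theta_{k+j}=1+C_0(j)+C_1(j)\sum_{\epsilon\ne0}(-1)^{\epsilon\cdot j}.$$

Consequently

$$\alpha(j)=0\ \text{ if } j\notin2\mathbb Z^d\text{ and }|j|_\infty\le J,\qquad \alpha(j)\ge1\ \text{ if }j\in2\mathbb Z^d. \tag{10}$$

Finally, let $\theta^*$ be an independent copy of $S[F_3]$, where $F_3$ is the indicator of $2\mathbb Z^d\cap[0,J/4)^d$. Its covariance $\alpha^*$ is non-negative and supported on $\{j\in2\mathbb Z^d:|j|_\infty<J/4\}$.

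Each $F_i$ is bounded by 1, and a shift by two units along an axis changes it by at most $CN^{d-1}$ in $\ell^1$. Hence $\alpha$ and $\alpha^*$ are bounded, and they are $C/J$-Lipschitz on $2\mathbb Z^d$.

### B.3. Random intensities

Let $G$ be the $N(0,\sigma^2I_d)$ density, with $\sigma\ge1$, and let $G_J(y)=G(y)1\{|y|_\infty\le J\}$. In the rest of this appendix, put $\delta=r_0/(7N)$. Define

$$\rho(\delta y)=\sum_k\theta_kG_J(y-k),\qquad \rho'(\delta y)=\sum_k(\theta_k+\sqrt\tau\,\theta^*_k)G_J(y-k),$$

where $\tau\in(0,1)$. The two fields have the same mean. For each of them, restrictions to sets at distance greater than $r_0$ use disjoint sets of the underlying variables and are therefore independent.

We first check that both are close to one. Poisson summation gives

$$\sum_k(-1)^{\epsilon\cdot k}G(y-k)=1\{\epsilon=0\}+O(e^{-\pi^2\sigma^2/2}).$$

With constants depending only on $d$, we also have

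$$|s_0|\le C/L,\qquad |s_\epsilon|+|\theta^*|\le C,\qquad |s_\epsilon(k)-s_\epsilon(l)|\le C(1+|k-l|/J)/L .$$

Compare $s_\epsilon(k)$ with its value at a lattice point nearest to $y$. This bounds $|\rho-1|$ and $|\rho'-1|$ by

$$C\{e^{-\pi^2\sigma^2/2}+(1+\sigma/J)/L+\sqrt\tau\},$$

plus a truncation error that tends to zero as $J\to\infty$. Fix $\sigma$ and $L$, depending only on $d$, so that the total is at most $1/20$ for all large $J$ and small $\tau$.

By (C1), at most $C_2nJ^d$ of the bumps $G_J(\cdot/\delta-k)$ meet $W$, for a constant $C_2$. Let $V$ be their span.

### B.4. The pair correlation function

Put

$$H(x)=\sum_{j\in2\mathbb Z^d}e^{-|x-j|^2/(4\sigma^2)},\qquad \pi_x(j)=e^{-|x-j|^2/(4\sigma^2)}/H(x).$$

Let $\bar\alpha(x)=\sum_{j\in2\mathbb Z^d}\alpha(j)\pi_x(j)$, and define $\bar\alpha^*$ in the same way. Then $\bar\alpha\ge1$. For large $J$,

$$\bar\alpha^*(x)\ge\gamma\ \text{ if }|x|_\infty\le J/8,\qquad \bar\alpha^*(x)\le Ce^{-\gamma J^2}\ \text{ if }|x|_\infty\ge3J/8. \tag{11}$$

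Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one on $[-3/8,3/8]^d$ and to zero outside $[-1/2,1/2]^d$. Define

$$g(\delta x)=1+\tau\,\chi(x/J)\,\bar\alpha^*(x)/\bar\alpha(x).$$

Every derivative of $\pi_x(j)$ in $x$ of positive order sums to zero over $j$ and has Gaussian decay in $x-j$. By the Lipschitz bounds, all derivatives of $\bar\alpha$ and $\bar\alpha^*$ of orders $1,\dots,s$ are $O(1/J)$. Since $\delta\asymp1/J$, condition (S$_s$) holds when $\tau\le\gamma J^{1-s}$.

We now compare second moments. Write $u=\delta y$, $v=\delta y'$ and $x=y'-y$. Then

$$G(y-k)G(y'-k-j)=(2\pi\sigma^2)^{-d}\,e^{-|y+y'-2k-j|^2/(4\sigma^2)}\,e^{-|x-j|^2/(4\sigma^2)}.$$

For $j\in2\mathbb Z^d$, the sum over $k$ equals $\Theta(y+y')e^{-|x-j|^2/(4\sigma^2)}$, where $\Theta$ is bounded and does not depend on $j$. When $|x|_\infty\le J/2$, the other values of $j$ contribute $O(e^{-\gamma J^2})$ to $\mathrm E\rho(u)\rho(v)$, by (10). Replacing $G_J$ by $G$ causes an error of the same order. Thus

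$$\mathrm E\rho(u)\rho(v)=\Theta(y+y')H(x)\bar\alpha(x)+O(e^{-\gamma J^2})\qquad\text{for }|x|_\infty\le J/2 .$$

Since $\alpha^*$ is supported on $2\mathbb Z^d$, we have, for all $x$,

$$\mathrm E\rho'(u)\rho'(v)-\mathrm E\rho(u)\rho(v)=\tau\,\Theta(y+y')H(x)\bar\alpha^*(x)+O(\tau e^{-\gamma J^2}).$$

Use these two formulas for $|x|_\infty\le3J/8$, and use the second with (11) otherwise. We obtain a constant $\gamma_0>0$ such that

$$\sup_{u,v}\big|g(v-u)\,\mathrm E\rho(u)\rho(v)-\mathrm E\rho'(u)\rho'(v)\big|\le C\tau e^{-\gamma_0J^2}. \tag{12}$$

### B.5. Conclusion

Put $b(u,v)=\rho(u)\rho(v)g(v-u)$ and $b'(u,v)=\rho'(u)\rho'(v)$. For small $\tau$, both take values in $[3/4,5/4]$.

The random laws $P_{\rho,b}$ and $P_{\rho',b'}$ have pair correlation functions $g$ and $1$, because $g=1$ beyond distance $r_0$. Their product densities up to order four are at most 2. Both therefore belong to $\mathcal P_s(V)$ when $\tau\le\gamma J^{1-s}$. By Lemma B.1 and (12), their mixtures are within $C\sqrt n\,\tau e^{-\gamma_0J^2}$ in total variation. This distance is at most $1/4$ if

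$$\tau=\gamma_1\min\{J^{1-s},\ n^{-1/2}e^{\gamma_0J^2}\}$$

with $\gamma_1$ small.

Take $f=h=1$. Under $P_{\rho',b'}$ we have $c_n=n^{-1}\int_W\rho'$. Under $P_{\rho,b}$, the inequality $g\ge1$, together with (11) and (C1), gives $c_n\ge n^{-1}\int_W\rho+\gamma_2\tau$ for a constant $\gamma_2>0$. The two spatial averages have a common mean $\mu$ and variances at most $C/n$.

Suppose that $\sqrt n\,\tau$ exceeds a large constant. Then each average is within $\gamma_2\tau/3$ of $\mu$ with probability at least $7/8$. If an estimator $\tilde c$ had maximal risk below $\gamma_2\tau/48$, the test $\{\tilde c>\mu+\gamma_2\tau/2\}$ would distinguish the mixtures with both error probabilities at most $1/4$. This contradicts the bound on their distance. Hence $R_{n,s}(p)\ge\gamma_2\tau/48$ whenever $p\ge C_2nJ^d$.

Choose $J$ as the largest multiple of 8 that exceeds neither $\{p/(C_2n)\}^{1/d}$ nor $(2\gamma_0^{-1}\log n)^{1/2}$. If $J$ exceeds a sufficiently large constant, all the preceding requirements hold for large $n$, and the theorem follows.

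Otherwise $\kappa\le C$, and only the bound $\gamma n^{-1/2}$ is needed. It follows by taking $V$ to be the constants and comparing Poisson processes with intensities $1$ and $1+n^{-1/2}/2$. ∎

## Appendix C. Proof of Theorem 4

Let $\mathcal G$ be the set of functions $g\ge1/B$ that satisfy (S$_1$) and equal one outside $D$. It is compact in the uniform norm. Put $E=[-3/2,3/2]^d$ and $b=1+\log B$. For a probability measure $\pi$ on functions $\varphi:E\to\mathbb R$, put

$$M_{\pi,g}(u,v)=g(v-u)\int e^{\varphi(u)+\varphi(v)}\,\pi(d\varphi).$$

**Lemma C.1.** *For every $\varepsilon>0$ and every integer $q$, there is $\omega>0$ with the following property. Let $U$ be a linear space of bounded Borel functions on $E$, of dimension at most $q$. Let $\pi,\pi'$ be probability measures on $\{\varphi\in U:\sup|\varphi|\le b\}$, and let $g,g'\in\mathcal G$ satisfy $\sup|g-g'|\ge\varepsilon$. Then $\|M_{\pi,g}-M_{\pi',g'}\|\ge\omega$.*

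*Proof.* Suppose that the distance tends to zero along a sequence indexed by $k$. An Auerbach basis of the $k$th space represents each admissible $\varphi$ as $\theta\cdot z_k$, with $z_k:E\to[-1,1]^q$ and $\theta\in[-b,b]^q$.

Pass to a subsequence along which the two laws of $\theta$ converge weakly and $g_k,g_k'$ converge uniformly. Let $\mathcal L,\mathcal L'$ be the moment generating functions of the limit laws, and let $g,g'$ be the limit functions. Then $F=\mathcal L'-\mathcal L$ is entire. The function $\Delta=g/g'-1$ is continuous, vanishes outside $D$ and is not identically zero. The moment generating functions converge uniformly on compact sets. Hence, along a further subsequence,

$$F\{z_k(u)+z_k(v)\}-\Delta(v-u)\,\mathcal L\{z_k(u)+z_k(v)\}\to0 \tag{13}$$

for almost every $(u,v)\in E^2$.

Let $x^*$ be the supremum of the first coordinate over the open set $\{\Delta\ne0\}$. Choose points $x_i$ in this set with first coordinates $x^*-d_i$, where the $d_i>0$ decrease and $\sum_id_i\le1/20$. Put

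$$u_i=\Big(-4\sum_{l<i}d_l,\,0,\dots,0\Big),\qquad v_i=u_i+x_i .$$

For $j<i$, the first coordinate of $v_j-u_i$ is at least $x^*+3d_j$. Move each $u_i$ and $v_i$ independently and uniformly within a sufficiently small ball, of radius less than $d_i$. The points stay in $E$, and

$$\Delta(v_i-u_i)\ne0,\qquad\Delta(v_j-u_i)=0\quad\text{for }j<i .$$

Almost surely, (13) holds at every pair $(u_i,v_j)$. Fix such points.

By a diagonal argument, we may assume that $z_k(u_i)\to y_i$ and $z_k(v_j)\to y_j'$ for all $i,j$. Since $\mathcal L>0$ on $\mathbb R^q$, we obtain $F(y_i+y_i')\ne0$ and $F(y_i+y_j')=0$ for $j<i$. The analytic sets

$$\mathcal Z_i=\{y\in\mathbb C^q:F(y+y_j')=0\text{ for all }j<i\}$$

therefore decrease, and $y_i\in(\mathcal Z_i\setminus\mathcal Z_{i+1})\cap[-1,1]^q$ for every $i$. But a decreasing sequence of analytic subsets of $\mathbb C^q$ is eventually constant on each compact set (Chirka, 1989, §5.7). This is a contradiction. ∎

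*Proof of Theorem 4.* We estimate $g$ by pairwise tests, in the manner of Birgé (1983). Fix $\varepsilon\in(0,1)$ and take $\omega$ from Lemma C.1 with $q=r+2$. Let $\varepsilon'\le\varepsilon$ be sufficiently small compared with $\omega$. Let $\mathcal N$ be an $\varepsilon'$-net, in the uniform norm, of

$$\mathcal G\times\{\zeta\in Z:\sup|\zeta|\le B\}.$$

A volume argument allows us to take $\log\#\mathcal N=o(n)$.

Let $E_i$ be the cube of side 3 concentric with $W_i$. Consider $(g_1,\zeta_1)$ and $(g_2,\zeta_2)$ in $\mathcal N$ with $\sup|g_1-g_2|\ge\varepsilon$. Apply Lemma C.1 on $E_i$ to the span of $U_i$, $\zeta_1$ and $\zeta_2$. As $\pi$ varies, the convex sets $\{M_{\pi,g_1}\}$ and $\{M_{\pi,g_2}\}$ are at distance at least $\omega$. There are therefore a kernel $A_i\in L^2(E_i^2)$ of norm one and a number $t_i$, with $|t_i|\le C$, such that

$$\langle A_i,M_{\pi,g_1}\rangle\ge t_i+\omega/2,\qquad\langle A_i,M_{\pi,g_2}\rangle\le t_i-\omega/2\qquad\text{for all }\pi .$$

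The variables $\sum^{\ne}_{u,v\in\mathbf X\cap E_i}A_i(u,v)-t_i$ are independent and have second moments at most $C$. Truncate them at a level $C/\omega$ large enough to change their means by at most $\omega/8$. Declare $(g_1,\zeta_1)$ the winner if the sum of the truncated variables is positive, and $(g_2,\zeta_2)$ otherwise.

Suppose that the true pair $(g,\zeta)$ is within $\varepsilon'$ of $(g_1,\zeta_1)$. By (L), the function $\varphi=\log\rho-\zeta+\zeta_1$ is admissible on $E_i$. Moreover, $\rho_2$ is uniformly within $C\varepsilon'$ of $M_{\pi,g_1}$ when $\pi$ is the point mass at $\varphi$. Each truncated variable thus has mean at least $\omega/4$. By Hoeffding's inequality, $(g_1,\zeta_1)$ loses with probability at most $\exp(-\gamma\omega^4n)$. The same argument applies with the two pairs exchanged.

Let $\hat g$ be the first component of an element of $\mathcal N$ that loses no test, or of an arbitrary element if there is none. By a union bound, a fixed element within $\varepsilon'$ of the truth wins all its tests with probability tending to one, uniformly over the model. On that event, $\sup|\hat g-g|\le2\varepsilon$. Put

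$$\tilde c_n=\frac1n\sum_{u\in\mathbf X}f(u)h(u)+\frac1n\sum^{\ne}_{u,v\in\mathbf X}f(u)h(v)\{1-1/\hat g(v-u)\}.$$

With $g$ in place of $\hat g$, this statistic is unbiased by (3) and has variance $O(1/n)$ by Lemma A.1. Substituting $\hat g$ changes it by at most

$$B^2\sup|\hat g-g|\cdot\frac1n\sum^{\ne}_{u,v\in\mathbf X}1\{v-u\in D\},$$

and the last factor is bounded in mean square. The upper limit of the maximal risk is therefore at most $C\varepsilon$. Letting $\varepsilon$ tend to zero sufficiently slowly completes the proof. ∎
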